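# Sharp Limits on Risk Allocation From Sample Statistics in Chance Constrained Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reformulations of a joint chance constraint by sample statistics charge each of $m$ half-spaces for its safety margin, and let the optimizer divide a risk budget among them. The margins then depend on the same $N$ samples as the statistics, which the underlying concentration inequalities do not allow. We determine how small the charges can be.

For optimal solutions of convex programs whose cost has a unique minimizer, with exchangeable data and risk levels up to $1/4$, the uncorrected Cantelli charge overruns the budget by at most $(4m+9)/(3N)$ on average over the samples. An exchangeable example shows that the coefficient $4/3$ is optimal.

With one obstacle, i.i.d. data can produce an overrun of order $\sqrt{m/N}$. A half-space with Cantelli bound $k/N$ then needs a surcharge $c\sqrt{k\log(1+k)}/N$. Up to an additive $O(1/N)$, every $c>1$ suffices and no $c<1$ does. The same example shows that the target set guarantee of Priore and Oishi fails, by a very small amount, at the global optimum of their difference-of-convex program at risk level $0.05$.

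## I. Introduction

Spacecraft and autonomous vehicles must often stay in target sets with a prescribed probability, even when the disturbance is known only through samples. Priore and Oishi [1] address this by reducing the samples to their moments. Each half-space of a target set receives a margin of $\lambda$ sample standard deviations and is charged a risk $f(\lambda)$. As in earlier work on risk allocation [2], [3], the margins are decision variables and the total charge is limited by a budget. With $N$ samples and $k=N/(1+\lambda^2)$ held fixed,
$$f(\lambda)\sim\frac{k+2\sqrt k+1}{N}\qquad (N\to\infty).\tag{1}$$
The first term is Cantelli's bound. We ask how much of the other two is needed.

For a margin fixed in advance, Chebyshev and Cantelli inequalities with estimated moments are well understood [4]–[6]. They hold on average over the samples and require only a correction of order $1/N$. This suggests that $2\sqrt k$ is an artifact of the proof. However, neither these inequalities nor Theorem 1 of [1] applies to margins chosen after the samples are seen.

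Other approaches obtain guarantees by assuming Gaussian uncertainty [7], or by combining separate certificates through a union bound [8]. In conformal prediction, levels chosen from the data have been handled by uniform confidence bounds [9]. The closest work we know on optimized allocations is [10], which intersects conformal sets and obtains exact finite-sample coverage by sample splitting or full conformalization. These works do not treat the program of [1] or identify the least charge it needs.

Our main contribution is a set of examples, with matching guarantees, showing that *the answer depends on whether the program is convex*.

- For optimal solutions of convex programs, under Assumptions 1 and 2 below and at risk levels up to $1/4$, the term $2\sqrt k$ can be deleted. It suffices to charge $(k+4/3)/N$ and reserve a further $3/N$ of the budget. For exchangeable data, $4/3$ cannot be lowered. For i.i.d. data we give a nearly matching lower bound when $m$ is large.
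- With the collision avoidance constraints of [1] and i.i.d. data, $2\sqrt k$ is too small, as is any constant multiple of it. The correct term is $\sqrt{k\log k}$, with threshold coefficient $1$.

The convex analysis uses leave-one-out counting, as in the scenario approach [11] and in stability proofs of fast learning rates [12]. The contrast between the two cases parallels the role of convexity in learning with squared loss [13]. All our results concern the probability of leaving the target sets. We do not analyze the probability of collision.

Section II formulates the problem, Section III states the guarantees, and Section IV constructs the examples. Section V concludes, and the Appendix proves the guarantees.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

We write $N$ for the number of samples and $n=N+1$. The sample mean and standard deviation are $\hat{\mathbb E}$ and $\hat{\mathrm{Std}}$, both computed with divisor $N$ as in [1]. The vector of ones is $\mathbf 1$, the unit vectors are $\mathbf e_j$, and $C$ denotes an absolute constant.

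A *charge* is a continuous nonincreasing function $F:[0,\infty)\to[0,\infty)$. The Cantelli charge and the charge of [1] are
$$p(\lambda)=\frac1{1+\lambda^2},\qquad f(\lambda)=\frac{(\sqrt n+\lambda)^2}{N\lambda^2+(\sqrt n+\lambda)^2}.$$

### B. Problem Formulation

Consider $x(j+1)=Ax(j)+Bu(j)+w(j)$ over a finite horizon, with known initial state, open-loop input sequence $U\in\mathcal U$, and polyhedral target sets. The target requirements take the form
$$\xi_j\le h_j(U),\qquad j=1,\dots,m,$$
where $\xi_j$ is linear in the concatenated disturbance and $h_j$ is affine. Conversely, every random vector $\xi$ and affine map $h$ arise from a one-step system.

Given samples $\xi^{[1]},\dots,\xi^{[N]}$, a charge $F$ and a budget $a>0$, we solve
$$\begin{aligned}\underset{U\in\mathcal U,\ \lambda\ge0}{\text{minimize}}\quad&J(U)\\ \text{subject to}\quad&\hat{\mathbb E}[\xi_j]+\lambda_j\hat{\mathrm{Std}}(\xi_j)\le h_j(U),\quad j=1,\dots,m,\\ &\textstyle\sum_jF(\lambda_j)\le a.\end{aligned}\tag{2}$$
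For $F=f$ this is the target set reformulation of [1]. The additional lower limit on $\lambda_j$ imposed there holds automatically when $a\le1/2$.

For an obstacle of radius $r$, the method of [1] adds a difference-of-convex constraint at each time step:
$$\hat{\mathbb E}[Y]-\Lambda\,\hat{\mathrm{Std}}(Y)\ge r^2.\tag{3}$$
Here $Y$ is the squared distance from the vehicle's position to the center of the obstacle, and $\Lambda\ge0$ is fixed in advance.

**Definition 1 (Risk).** The risk of a measurably selected solution $\hat U$ is
$$\rho=\mathbb P\big(\text{the program is feasible and }\xi_j>h_j(\hat U)\text{ for some }j\big),$$
where the probability covers both the samples and the actual disturbance $\xi$.

The requirement $\rho\le a$ is weaker than satisfying the chance constraint for almost every sample set.

**Assumption 1.** The vectors $\xi^{[1]},\dots,\xi^{[N]},\xi$ are exchangeable, and every $\hat{\mathrm{Std}}(\xi_j)$ is positive almost surely.

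**Assumption 2 (Convex case).** The set $\mathcal U$ is compact and convex. The cost $J$ is continuous and convex, with a unique minimizer $U^\circ$ on $\mathcal U$. None of $\mathcal U,J,h$ depends on the samples, and $\hat U$ is an optimal solution of (2), without (3).

The fuel cost $U^\top U$ used in [1] meets these conditions on $J$.

**Problem 1.** Find the smallest charges that keep $\rho$ below a prescribed level for all disturbance distributions, both in the convex case and in the presence of (3).

## III. Methods

### A. Convex Programs

The first theorem accounts for optimization of the margins through a fixed reduction of the budget. Its proof is in Appendix A.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $F=p$, and suppose that
$$\alpha:=a+\frac{4m+9}{3N}\le\frac14.\tag{4}$$
Then $\rho\le\alpha$. Moreover,
$$\rho\le a+\frac mN+\frac{C\log N}{\sqrt N}.\tag{5}$$

The budget forces $\lambda_j\ge\sqrt3$, where $p$ is convex, so (2) remains a convex program.

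The first experiment of [1] has $m=32$, $N=2073$ and risk level $0.05$. An equal division of the budget requires a margin of about $57$ standard deviations with $f$, and about $34$ with Theorem 1. The improvement is not uniform: by (1), $f$ is cheaper for very slack constraints, those with $k<1/36$.

### B. Arbitrary Feasible Solutions

The second theorem does not use optimality, so it also covers local solutions of (2)–(3). Its proof, in Appendix B, uses standard empirical process tools.

**Theorem 2.** For every $c>1$ there is a constant $b$, depending only on $c$, with the following property. Let
$$\varphi(k)=b+k+c\sqrt{k\log(1+k)},\qquad F(\lambda)=\frac{\varphi(Np(\lambda))}{N}.$$
If Assumption 1 holds with i.i.d. data, then every measurable selection of a feasible point of (2) has $\rho\le a$.

## IV. Results

We now construct the examples that limit further improvement.

### A. Lower Bounds for Convex Programs

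**Theorem 3.** Let $F=p$ and $m\ge2$.

(i) For every $\varepsilon>0$ and all large $N$, there is an instance with exchangeable data, satisfying Assumptions 1 and 2 and (4), for which
$$\rho\ge a+\frac{4m-1-\varepsilon}{3N}.$$

(ii) For all $a$ and $N$ satisfying (4), there is an instance with continuous i.i.d. data, satisfying Assumptions 1 and 2, for which
$$\rho\ge a+\big(1-e^{-1/\alpha}\big)\frac mN-C\sqrt{\frac{\log N}{N}}.$$

Thus $4/3$ is the least coefficient of $m/N$ that can appear in (4), whatever constant replaces $9$. When $m\gg\sqrt N\log N$, part (ii) and (5) determine the worst i.i.d. overrun asymptotically, up to the factor $1-e^{-1/\alpha}$.

*Proof of (i).* We use $m-1$ inputs with widely separated costs, so that deleting a sample triggers a response in the matching input.

Fix $\delta\in(0,1/6)$ and put
$$y=\tfrac23-2\delta-\delta^2,\qquad \psi(x)=3x^2+6\delta x+3\delta^2y.$$
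Then $\psi(-\delta)<0$, and $\psi(x)\ge3\delta^2y>0$ for $x\ge0$.

For a large integer $M$, let $K_j=M^{m-j}$ for $j<m$, and let $K_m=M^m$. Take $\mathcal U=[0,1]^{m-1}$ and $J(U)=\sum_jM^{4j}u_j^2$. With $x_j=y-u_j$ and $b_j=2+(6\delta-2)/K_j$, define
$$h_j=1+\frac{x_j}{K_j}\quad(j<m),\qquad h_m=1-\frac1{K_m^2}+\frac1{2K_m}\sum_{j<m}b_ju_j.$$
Form a list of $n$ vectors with $K_j$ copies of each $\mathbf e_j$ and zeros otherwise. Order it uniformly at random, and let the last vector be $\xi$.

Set $R(U)=\sum_lK_l/h_l(U)^2$, $\kappa=R(0)-1$ and $a=\kappa/N$. If $\xi=\mathbf e_j$, then $N$ times the least total charge at $U$ converges to $R(U)-h_j(U)^{-2}$ as $N\to\infty$, uniformly on $\mathcal U$.

Suppose first that $j<m$. We use the expansion
$$K(1+x/K)^{-2}=K-2x+3x^2/K+O(K^{-2})$$
and the identity $y(2-6\delta-3y)=3\delta^2y$. They give
$$R(U)-h_j^{-2}-\kappa=\frac{\psi(x_j)}{K_j}+O\Big(\frac1{K_j^2}+\frac1{K_m}+\sum_{l\ne j,\ l<m}\frac{u_l}{K_l}\Big),$$
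with constants depending only on $m$. If $J(U)\le M^{4j}$, then $u_l\le M^{2(j-l)}$ for $l>j$, and the error term is $O(1/(MK_j))$.

Take $M$ large and then $N$ large. The input with $u_j=y+\delta$ and all other entries zero is feasible, because $\psi(-\delta)<0$. It costs at most $M^{4j}$, so every optimum does too. The expansion then forces $x_j<0$ at every optimum. Hence $h_j(\hat U)<1=\xi_j$.

If $\xi=\mathbf e_m$, then $U=0$ is feasible for large $N$, because $h_m(0)<1$. It is optimal, and $\xi$ violates constraint $m$.

Therefore $\rho\ge\sum_lK_l/n$. The same expansion at $U=0$ gives
$$\sum_lK_l=\kappa+1+2y(m-1)+O(1/M).$$
Choosing $\delta$ small, then $M$ large, then $N$ large proves (i). ∎

*Proof of (ii).* Let $a'=\max\{0,a-\sqrt{(\log N)/N}\}$. Each disturbance draws a label $L$, which equals $m$ with probability $a'$ and is otherwise uniform on $\{1,\dots,m-1\}$. It also draws independent uniform variables $V_1,\dots,V_m\in(0,1)$. Set
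$$\xi_m=1_{\{L=m\}}+\epsilon V_m,\qquad \xi_j=\exp\Big(-\exp\frac{V_j+1_{\{L\ne j\}}}{\epsilon}\Big)\quad(j<m).$$
Take $\mathcal U=[0,1]^{m-1}$, $J=U^\top U$, $h_j=u_j$ for $j<m$, and $h_m=1$.

Fix the labels and uniform variables of all $n$ draws, and let $\epsilon\to0$. By Hoeffding's inequality, with probability at least $1-N^{-2}$ the fraction of samples with label $m$ is less than $a$. Assume this event. The least total charge at $U=\mathbf 1$ converges to that fraction, so $\mathbf 1$ is feasible with slack bounded away from zero.

Let $X_j$ be the largest sample of coordinate $j<m$, so that $X_j\to0$. We claim that $\hat u_j\le X_j^{1/4}$ for small $\epsilon$. Otherwise, halving $\hat u_j$ saves at least $\frac34X_j^{1/2}$ in cost and adds only $O(X_j^{3/2})$ to the charge. By convexity, moving a fraction $O(X_j^{3/2})$ of the way to $\mathbf 1$ restores feasibility, at an added cost $O(X_j^{3/2})$. This contradicts optimality.

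Suppose the actual disturbance has label $j<m$ and has the smallest $V_j$ among all draws with that label. Then $\log\xi_j/\log X_j\to0$, so $\xi_j>\hat u_j$ for small $\epsilon$. By symmetry, this event has probability
$$\frac1n\Big[1-\Big(1-\frac{1-a'}{m-1}\Big)^n\Big]\ge\frac{1-e^{-1/\alpha}}n,$$
since $n(1-a')/(m-1)\ge(1-a)/(\alpha-a)\ge1/\alpha$.

These $m-1$ events are disjoint from each other and from $\{L=m\}$, which also causes a violation. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\rho\ge a'+(1-e^{-1/\alpha})\frac{m-1}n-\frac1{N^2},$$
which proves (ii). ∎

### B. Lower Bounds With an Obstacle

An obstacle gives the optimizer a discrete choice at each time step. It can take the cheap, risky side at exactly those steps where the samples happen to understate the risk.

**Definition 2 (Profile).** A sequence of charges $F_N$ has profile $\varphi$ if
$$NF_N\big(\sqrt{N/k-1}\big)\to\varphi(k)<\infty$$
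for every integer $k\ge0$. For $k=0$, we use the limit of $F_N$ at infinity.

The profiles of $p$ and $f$ are $k$ and $(1+\sqrt k)^2$. The charge in Theorem 2 has the profile $\varphi$ given there.

**Definition 3.** A sequence of instances of (2)–(3), indexed by $N$, *reaches* $v$ if the following holds with probability tending to one. The program is feasible, and every global optimum leaves the target sets with probability at least $v$, conditionally on the samples.

In that case, $\liminf\rho\ge v$ for every selection of global optima.

**Theorem 4.** Let $\Lambda$ in (3) be arbitrary, possibly depending on $N$. Each statement below holds for instances with two states, one input, one obstacle, box target sets, cost $U^\top U$, continuous i.i.d. disturbance trajectories, and a horizon proportional to $N$.

(i) Suppose the charges have a profile with
$$\limsup_{k\to\infty}\frac{\varphi(k)-k}{\sqrt{k\log k}}<1.$$
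Then for every sufficiently small $a>0$, some sequence of instances reaches a value $v>a$.

(ii) For the charge $f$ of [1], this conclusion holds for every $a\in(0,0.05]$.

(iii) For the charge $p$ and every $a\in(0,1/4]$, there are arbitrarily small $\gamma>0$ for which instances with $m=4\lfloor\gamma N\rfloor$ reach $a+\frac12\sqrt{a\gamma}$. This value is at least $a+\frac14\sqrt{am/N}$.

Part (i) shows that the threshold $c=1$ in Theorem 2 is sharp. Part (iii) shows that Theorem 1 fails without convexity, even if $4/3$ is replaced by any other constant. All three parts follow from one construction.

**Lemma 1.** Let the charges have profile $\varphi$. Let $K$ be Poisson with mean $\mu$, let $k_0\ge0$ be an integer, and put
$$v_\mu=\mu\,\mathbb P(K\le k_0),\qquad c_\mu=4\varphi(0)+\mathbb E[\varphi(K);K\le k_0].$$
If $0<\gamma<1/\mu$ and $a>\gamma c_\mu$, then there are instances of the kind in Theorem 4, with horizon $T=\lfloor\gamma N\rfloor$ and $m=4T$, that reach every $v<\gamma v_\mu$.

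*Proof.* Let $M$ be large, depending on $N$ and $\Lambda$. Take $A=0$, inputs $u_j\in[0,1]$, and states
$$x(j)=(u_j,-Mu_j)+(0,1_{\{L=j\}})+M^{-4}V_j,\qquad j=1,\dots,T.$$
The label $L$ of a disturbance trajectory equals each $j$ with probability $\mu/N$, and equals $0$ otherwise. The $V_j$ are independent of each other and of $L$, and are uniform on $[0,1]^2$.

Every target set is $[-M,M]\times[-2M,1-1/M]$. The position is the first coordinate. The obstacle has center $1/2$ and radius $1/2-M^{-3}$.

Uniformly over the samples, constraint (3) reads
$$u_j(1-u_j)\le M^{-3}+O\big((1+\Lambda)M^{-4}\big).$$
For large $M$, it admits $u_j=0$ and $u_j=1$, and forces $u_j$ to lie within $2M^{-3}$ of one of them. If $u_j\le2M^{-3}$ and $L=j$, the second coordinate of $x(j)$ is at least $1-2M^{-2}$, which is outside the target set.

Let $K_j$ count the samples with label $j$, and let $S=\{j:K_j\le k_0\}$. Consider the candidate input with $u_j=0$ on $S$ and $u_j=1$ elsewhere. As $M\to\infty$, the margin of the top face at a step $j\in S$ tends to $\sqrt{N/K_j-1}$. All other margins tend to infinity. The convergence is uniform over the samples, so we can choose $M$ such that the candidate's total charge is at most
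$$\sum_{j\in S}F_N\big(\sqrt{N/K_j-1}\big)+4TF_N(\infty)+\frac1N.\tag{6}$$
We also require $4TM^{-3}<1$.

Any two of the multinomial counts $K_j$ converge to independent Poisson variables. By Chebyshev's inequality, $\#\{j:K_j=k\}/N\to\gamma\,\mathbb P(K=k)$ in probability for each $k$. Hence (6) converges in probability to $\gamma c_\mu<a$, and the candidate is feasible with probability tending to one.

The candidate costs $T-|S|$. A feasible input with $T'$ entries near $1$ costs at least $T'(1-4M^{-3})>T'-1$. Every global optimum therefore has at least $|S|$ entries near $0$. Its conditional violation probability is at least $|S|\mu/N$, which converges in probability to $\gamma v_\mu$. ∎

*Proof of Theorem 4.* Suppose that $c_\mu<d<v_\mu$ and $a<d/\mu$. Lemma 1 with $\gamma=a/d$ then gives instances that reach every value below $av_\mu/d$, and $av_\mu/d>a$. It remains to examine
$$v_\mu-c_\mu=\mathbb E[\mu-\varphi(K);K\le k_0]-4\varphi(0).\tag{7}$$

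(i) There are $c\in(0,1)$ and $b$ such that $\varphi(k)\le b+k+c\sqrt{k\log(1+k)}$ for all $k$. Choose $c'\in(c,1)$ and $k_0=\lfloor\mu-c'\sqrt{\mu\log\mu}\rfloor$. For large $\mu$ and $K\le k_0$,
$$\mu-\varphi(K)\ge(c'-c)\sqrt{\mu\log\mu}-b.$$
By Stirling's formula, each of the $\lfloor\sqrt\mu\rfloor$ integers just below $k_0$ has probability $\mu^{-1/2-c'^2/2+o(1)}$. The expectation in (7) is thus at least $\mu^{(1-c'^2)/2+o(1)}$. Hence (7) is positive for large $\mu$.

(ii) Take $\varphi(k)=k+2\sqrt k+1$ and $k_0=\lfloor\mu-1.6\sqrt\mu\rfloor$. The variables $(\mu-\varphi(K))/\sqrt\mu$ are bounded in $L^2$. With $Z$ standard normal, the central limit theorem gives
$$\frac{v_\mu-c_\mu}{\sqrt\mu}\to\mathbb E[Z-2;\,Z\ge1.6]>0.1109-2(0.0549)>0.$$
It also gives $c_\mu/\mu\to\mathbb P(Z\ge1.6)>0.054$. For large $\mu$, every $a\le0.05$ is therefore admissible.

(iii) Take $\varphi(k)=k$ and an integer $\mu=k_0$. Then $c_\mu=\mu\,\mathbb P(K<\mu)\sim\mu/2$, and
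$$v_\mu-c_\mu=\mu\,\mathbb P(K=\mu)\sim\sqrt{\mu/(2\pi)}.$$
Let $d=c_\mu+1$. For large $\mu$ we have $a<d/\mu$. The overrun $\gamma(v_\mu-d)$ is asymptotic to $\sqrt{a\gamma/\pi}$, which exceeds $\frac12\sqrt{a\gamma}$. ∎

Part (ii) contradicts Lemmas 2 and 5 of [1], even when they are read as statements on average over the samples. It does not affect Theorem 1 of [1], which concerns a fixed margin. The overrun in this example is minute and requires a very large $N$, so it does not indicate a failure in the experiments reported there.

## V. Conclusions and Future Work

We determined how far the charge (1) can be reduced when the risk allocation is optimized on the samples that supply the moments. For optimal solutions of convex programs, under the hypotheses of Theorem 1, the middle term can be removed. The sharp cost per half-space is then $4/(3N)$ for exchangeable data. With obstacles and i.i.d. data, the middle term must instead grow to $\sqrt{k\log k}$.

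Our example attaining $4/3$ is not i.i.d. It remains open whether independence gives $\rho\le a+(m+O(1))/N$ for every convex instance, without the remainder in (5). The boundary case $c=1$ of Theorem 2 is also open.

## Appendix

### A. Proof of Theorem 1

Condition (4) implies $N\ge18$. Put $\kappa=Na$, so that $(\kappa+1)/n\le a+1/N\le1/4$.

Fix $n$ vectors such that any $N$ of them have positive sample standard deviations. Call index $i$ *bad* if the program built from the other $N$ vectors has an optimal solution $U^i$ that vector $i$ violates. By exchangeability, it suffices to bound the fraction $\nu$ of bad indices.

Shift and scale each coordinate, together with $h_j$, so that its $n$ values $z_{ij}$ have mean $0$ and variance $1$. Deleting a value $z$ leaves mean $-z/N$ and variance $s^2=\frac nN(1-z^2/N)>0$. Extend $p$ by $p(\lambda)=1$ for $\lambda<0$, and define the continuously differentiable functions
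$$g(t)=np(t),\qquad g_z(t)=Np\Big(\frac{t+z/N}{s}\Big).$$
For $t\in\mathbb R^m$, let $G(t)=\sum_jg(t_j)$ and $G_i(t)=\sum_jg_{z_{ij}}(t_j)$. The program without vector $i$ minimizes $J$ subject to $G_i(h(U))\le\kappa$.

We have $g(t)=\min_{\theta\ge0}\sum_i(1+\theta(z_{ij}-t))^2$, and $g_z(t)$ is the same minimum with one term deleted. Hence $g_z\le g$. Direct calculation gives, for $z>0$,
$$g_z(z)=np(z)-1,\qquad g_z'(z)=-2zp(z)\big(np(z)-1\big),\tag{8}$$
and, for $x,y\ge0$,
$$p(x)-p(y)-p'(y)(x-y)=(x-y)^2(y^2+2xy-1)\,p(x)p(y)^2.\tag{9}$$

We count bad indices with the nonnegative quadratics
$$Q_c(\lambda,z)=\ell(\lambda,z)^2+\frac{cz^2+2p(\lambda)}N,\qquad \ell(\lambda,z)=p(\lambda)(1+\lambda z).$$
Their averages are
$$\frac1n\sum_iQ_c(\lambda,z_{ij})=p(\lambda)\Big(1+\frac2N\Big)+\frac cN.\tag{10}$$
Write $\omega=1-7/(2n)$. We first need a lemma about a single coordinate.

**Lemma 2.** Let $z$ be one of the values $z_{ij}$, let $\lambda\ge\sqrt3$, and let $g_z(t)\le\kappa$. Put
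$$\Gamma=g(\lambda)+g'(\lambda)(t-\lambda)-g_z(t),\qquad \Delta=g(\lambda)-g_z(t)-g_z'(t)(\lambda-t).$$

(a) We have $\Delta\ge0$ and $Q_1(\lambda,z)\ge\min\{\Gamma,1\}$.

(b) If $z>t$ and $\Delta\le1$, then $Q_{4/3}(\lambda,z)\ge\omega$ and $Q_1(\lambda,z)+\max\{\Delta-\Gamma,0\}\ge\omega$.

*Proof.* Write $p=p(\lambda)\le1/4$, $w=z^2/N$ and $\lambda'=(t+z/N)/s$. The condition $g_z(t)\le\kappa$ gives $\lambda'\ge\sqrt3$.

(a) Since $g(\lambda)\ge g_z(\lambda)$ and $\lambda+z/N\ge0$, identity (9) gives $\Delta\ge0$.

On $[1,\infty)$, the function $p$ is convex in $\log\lambda$. Thus $p(\lambda')\ge p-2p^2\lambda^2\log r$ with $r=\lambda'/\lambda$, and
$$\Gamma\le p+2p^2\lambda^2\Big[n+\frac{nz}{N\lambda}-nsr+N\log r\Big].$$
The bracket is largest at $r=N/(ns)$, where it equals
$$1+\frac{nz}{N\lambda}-\frac{3N}2\log\frac nN-\frac N2\log(1-w).$$
We use $N\log(n/N)\ge1-\frac1{2N}$, $-\log(1-w)\le w+\frac{w^2}{2(1-w)}$ and $p\lambda^2=1-p$. With $v=p\lambda|z|$, these give
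$$\Gamma\le\ell^2+\frac{3p}{2N}+\frac{2p^2\lambda z}N+\frac{v^2w}{2(1-w)}\le\ell^2+\frac{2p}N+w\Big[\frac18+\frac{v^2}{2(1-w)}\Big].$$
The second step uses $2p^2\lambda z\le z^2/8+8p^3\le z^2/8+p/2$.

If $v^2\le\frac74(1-w)$, then $\Gamma\le Q_1$. Otherwise $\frac3{16}z^2\ge v^2>\frac74(1-z^2/18)$, so $z^2>6$ and $\lambda|z|>21/5$. It follows that $|\ell|\ge\frac{16}{21}v$. Hence $\ell^2\ge\frac{64}{63}(1-w)$ and $Q_1\ge1$.

(b) If $z\ge\lambda$, then $\ell\ge1$ and both claims hold. Assume $t<z<\lambda$. Then $z>0$, because $(z+z/N)/s>\lambda'$. Put $q=p(z)$. By (8), $nq-1=g_z(z)\le\kappa$, so $q\le1/4$. Let
$$D=n(q-p)=npq(\lambda^2-z^2).$$

The function $g_z$ is convex on $[t,\infty)$. At the point $\lambda$, its tangent at $z$ therefore lies above its tangent at $t$. With (8), this gives
$$1\ge\Delta\ge1-D+2zq(nq-1)(\lambda-z).$$
Hence $2z(nq-1)\le np(\lambda+z)$, and
$$D-1\le np\,\frac{\lambda-z}{2z}=\frac D{2zq(\lambda+z)}\le\frac D{4(1-q)}.$$
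It follows that $D\le4(1-q)/(3-4q)\le3/2$.

The identity $(1+\lambda z)^2=(1+\lambda^2)(1+z^2)-(\lambda-z)^2$ and the bound $p^2(\lambda-z)^2\le D/n$ give
$$1-\ell^2=\frac D{nq}+p^2(\lambda-z)^2\le\frac D{nq}+\frac3{2n}.\tag{11}$$
Also,
$$\frac Dq\le\frac{4z^2}{3-4q}=\frac43z^2+\frac{16(1-q)}{3(3-4q)}\le\frac43z^2+2.$$
Together these prove the first claim.

Since $1/q=1+z^2$, (11) also gives $Q_1+(D-1)/(nq)\ge\omega$. This proves the second claim if $D\le1$. If $D>1$, then convexity, (8) and $\lambda p\le zq$ give
$$g'(\lambda)-g_z'(t)\ge g'(\lambda)-g_z'(z)\ge2zq(D-1).$$
Using $2zq\ge p(\lambda+z)$, we obtain
$$\Delta-\Gamma=\big(g'(\lambda)-g_z'(t)\big)(\lambda-t)\ge p(\lambda^2-z^2)(D-1)=\frac{D(D-1)}{nq}\ge\frac{D-1}{nq}.$$
The second claim follows. ∎

**Lemma 3.** Let $H$ be continuously differentiable, and let $U^*\ne U^\circ$ minimize $J$ on $\{U\in\mathcal U:H(h(U))\le b\}$. Put $t^*=h(U^*)$. Then $H(t^*)=b$. Moreover, every $U\in\mathcal U$ with $J(U)\le J(U^*)$ satisfies
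$$H(h(U))\ge b\qquad\text{and}\qquad\nabla H(t^*)\cdot(h(U)-t^*)\ge0.$$

*Proof.* Every input cheaper than $U^*$ is infeasible. Such inputs are dense in the convex set $\{J\le J(U^*)\}$, as one sees by moving toward $U^\circ$. Hence $H\circ h\ge b$ on this set, and $U^*$ minimizes $H\circ h$ there. The gradient inequality is the first-order condition. ∎

*Proof of $\rho\le\alpha$.* We compare every $t^i=h(U^i)$ with one reference point $\bar t$, computed from all $n$ vectors.

If some input satisfies $G(h(U))\le\kappa+1$, let $\bar U$ minimize $J$ among such inputs, and put $\bar t=h(\bar U)$. Otherwise, use continuity to choose $d>0$ with $\min_UG(h(U)+d\mathbf 1)=\kappa+1$. Let $\bar U$ attain this minimum, and put $\bar t=h(\bar U)+d\mathbf 1$. In both cases $G(\bar t)\le\kappa+1$, so every $\bar t_j\ge\sqrt3$.

We assign each bad index one of three types:

- **(A)** $t^i=\bar t$.
- **(B)** $G(\bar t)=\kappa+1$ and $\nabla G(\bar t)\cdot(t^i-\bar t)\ge0$.
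- **(C)** $G_i(t^i)=\kappa$ and $\nabla G_i(t^i)\cdot(\bar t-t^i)\ge0$.

Under the first construction, indices with $J(U^i)>J(\bar U)$ have type (C) by Lemma 3. The others have type (A) if $\bar U=U^\circ$, and type (B) by Lemma 3 if not. Under the second construction, all have type (B), by the first-order condition at $\bar U$ and $\nabla G\le0$.

Apply Lemma 2 to each triple $(z,\lambda,t)=(z_{ij},\bar t_j,t^i_j)$, and call the resulting quantities $\Gamma_j$ and $\Delta_j$.

- For type (A), a violated coordinate has $\ell\ge1$.
- For type (B), $\sum_j\Gamma_j\ge1$, so part (a) gives $\sum_jQ_1\ge1$.
- For type (C), $\sum_j\Delta_j\le1$ and all terms are nonnegative, so part (b) applies to a violated coordinate.

Thus every bad index satisfies $\sum_jQ_{4/3}(\bar t_j,z_{ij})\ge\omega$. Averaging with (10) gives
$$\omega\nu\le\frac{\kappa+1}n\Big(1+\frac2N\Big)+\frac{4m}{3N}\le\alpha-\frac3{2N}\le\omega\alpha.$$
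Hence $\nu\le\alpha$. ∎

*Proof of (5).* Indices of types (A) and (B) already satisfy $\sum_jQ_1(\bar t_j,z_{ij})\ge1$. We give each index of type (C) its own reference point.

List these indices as $i_1,\dots,i_L$ in order of nondecreasing cost. Let $\tau^0=\bar t$, and let $\tau^l$ minimize $G$ on $\{h(U):U\in\mathcal U,\ J(U)\le J(U^{i_l})\}$. These convex sets are nested and contain $\bar t$. Lemma 3 and $G\ge G_{i_L}$ give, if $L\ge1$,
$$\kappa+1\ge G(\tau^0)\ge\dots\ge G(\tau^L)\ge\kappa.\tag{12}$$

For $i=i_l$, apply Lemma 2 with $\tau^l$ in place of $\bar t$. The first-order conditions at $t^i$ and at $\tau^l$ give
$$\sum_j\Delta_j\le G(\tau^l)-\kappa\le\sum_j\Gamma_j.$$
A violated coordinate $j$ therefore has $\Delta_j\le1$ and $\Delta_j-\Gamma_j\le\sum_{j'\ne j}\Gamma_{j'}$. Parts (a) and (b) now give
$$\sum_jQ_1(\tau^l_j,z_{ij})\ge\omega.\tag{13}$$

It remains to control the movement of the reference points. Let $E^l$ be the $n\times m$ matrix with entries $\ell(\tau^l_j,z_{ij})$. In the Frobenius norm, $\|E^0\|^2=G(\bar t)$. For $l<l'$,
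$$\|E^l-E^{l'}\|^2=n\sum_j(\tau^l_j-\tau^{l'}_j)^2p(\tau^l_j)p(\tau^{l'}_j)\le G(\tau^l)-G(\tau^{l'}).\tag{14}$$
The inequality follows from (9) and the first-order condition at $\tau^{l'}$.

Let $E^*$ take row $i_l$ from $E^l$ for each $l$, and all other rows from $E^0$. We use the dyadic argument from the Rademacher–Menshov inequality. The binary expansion of $l$ splits $[0,l]$ into dyadic intervals of distinct lengths. This writes $E^*-E^0$ as a sum of at most $\log_2(2n)$ matrices, one for each length. Each has squared norm at most the sum of (14) over the dyadic intervals of that length in $[0,L]$. By (12), that sum is at most $1$.

Hence $\|E^*\|\le\sqrt{\kappa+1}+\log_2(2n)$. Summing (13) and the bounds for types (A) and (B) yields
$$\omega\nu\le\frac{\big(\sqrt{\kappa+1}+\log_2(2n)\big)^2}n+\frac{m+1/2}N,$$
which implies (5). ∎

### B. Proof of Theorem 2

Fix a coordinate $j$. By the quantile transform, we may generate its samples from uniform variables $V^{[i]}$ so that $\xi_j^{[i]}>h$ exactly when $V^{[i]}<\mathbb P(\xi_j>h)$. Let $K(v)=\#\{i:V^{[i]}<v\}$ and
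$$Z_j=\sup_{0\le v\le1}\Big[Nv-K(v)-c\sqrt{K(v)\log(1+K(v))}\Big]\ge0.\tag{15}$$
We first bound $\mathbb EZ_j$ by a constant $b$ depending only on $c$.

Choose $r>1$ with $r^3<c^2$. For a power $x\le N$ of $r$, let $D_x$ be the supremum of $Nv-K(v)$ over the block $x\le Nv\le\min\{rx,N\}$. The process $K(v)/v$ is a martingale as $v$ decreases. As in [14], Doob's inequality and the binomial Chernoff bound give
$$\mathbb P\big(K(v)\le(1-\delta)Nv\text{ for some }v\ge x/N\big)\le e^{-x\delta^2/2}.$$
Consequently, $\mathbb P(D_x>y)\le e^{-y^2/(2r^2x)}$ for $y>0$.

Put $y_x=c\sqrt{(x/r)\log(1+x/r)}$, and choose a power $x_0$ of $r$ such that $x(1-1/r)>y_x$ for all $x\ge x_0$. In a block with $x\ge x_0$, the bracket in (15) can be positive only if $Nv-K(v)>y_x$. If $K(v)\ge x/r$, this follows from the size of the square root term. If $K(v)<x/r$, it follows from the choice of $x_0$. Therefore
$$\mathbb EZ_j\le x_0+\sum_{x=r^l\ge x_0}\Big(y_x+\frac{r^2x}{y_x}\Big)(1+x/r)^{-c^2/(2r^3)}=:b.$$
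The series converges because $c^2/(2r^3)>1/2$.

If $Na<mb$, the program is never feasible and $\rho=0$. Assume $Na\ge mb$. For a feasible point, let $v_j$ be the probability that constraint $j$ is violated, conditionally on the samples. Cantelli's inequality for the empirical distribution gives $K(v_j)\le Np(\lambda_j)$. Hence $Nv_j\le NF(\lambda_j)-b+Z_j$, and
$$N\sum_jv_j\le(Na-mb)+\sum_jZ_j.$$
The right side is nonnegative whether or not the program is feasible, and its expectation is at most $Na$. Boole's inequality gives $\rho\le a$. ∎
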